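# THE MINIMAX SAMPLE COMPLEXITY OF PRUNING MODEL SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner receives $M$ pruned networks, each with a $d$-dimensional feature map and an $s$-sparse optimal last layer. It must return one network and a last layer whose risk is within $\epsilon$ of the best in the pool, with probability $1-\delta$. The existing guarantee for this task requires a compatibility condition on every candidate, pays $\epsilon^{-2}\log(dM/\delta)$, and has no converse. We remove the compatibility condition and determine the sample complexity. For fixed boundedness and noise parameters, it is
$$\Theta\left(\frac{\log(M/\delta)}{\epsilon^2}+\frac{\sqrt{s(\Lambda+\log s)}\,\log M+\Lambda s\log(ed/s)+s\log(1/\delta)}{\epsilon}\right),\qquad \Lambda=\min\{s,\log(e/\epsilon)\}.$$
The upper and lower bounds agree in all of $M,d,s,\epsilon,\delta$, logarithms included. The optimal algorithm selects a network by sparse least squares and then refits its last layer on predictions clipped around the observed labels.

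## 1 INTRODUCTION

Pruning a trained network with different methods and rates produces a pool of candidates, only one of which will be deployed. The paper *Sample-Efficient Pruning Model Selection via Lasso* (Anonymous) models each candidate as a frozen feature map followed by a linear head, and proposes the algorithm `L1Sel`. With scale parameters and the number of epochs fixed, its main theorem states that
$$N\ \gtrsim\ \frac{\log(dM/\delta)}{\epsilon^2}+\frac{\kappa\log(dM/\delta)}{\epsilon}\tag{1}$$
samples suffice. Here $\kappa\ge s$ is the largest ratio of sparsity to compatibility constant in the pool.

This guarantee has three limitations. One candidate with a duplicated active neuron makes $\kappa$ infinite. The dimension enters at the slow rate $\epsilon^{-2}$. Finally, although (1) is called a lower bound in that paper, it is a sufficient sample size and does not constrain other algorithms. This leaves the question: *how many samples does pruning model selection require?*

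The main difficulty is that the candidates are misspecified, and a sparse head of unit Euclidean norm can make predictions of size $\sqrt s$ on inputs that the sample misses. Arguments based on bounded losses therefore lose a factor $s$. Restricted isometry arguments lose logarithms and charge $s/\epsilon$ for each unit of $\log M$ (Appendix A).

This paper contributes the following.

- We give an algorithm that attains the bound in the abstract with no condition on the feature covariances (Theorem 1). The dimension disappears from the $\epsilon^{-2}$ term. The coefficient of $\epsilon^{-1}\log M$ falls from $\kappa\ge s$ to $\sqrt{s(\Lambda+\log s)}$.
- We prove that each of the four terms is necessary for every algorithm (Theorem 2).
- The optimal algorithm searches over supports. To complete the comparison with `L1Sel`, we use known techniques to obtain a polynomial-time procedure whose sample size never exceeds the order of (1) (Proposition 3).

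## 2 PRELIMINARIES

### 2.1 NOTATIONS

We write $[M]=\{1,\dots,M\}$, and $[t]_b=\max\{-b,\min\{t,b\}\}$ for clipping at level $b$. Population and sample averages are $P$ and $P_n$. The letters $c,C$ denote positive absolute constants that may change from line to line. Logarithms are natural, and $L=\log(ed/s)$. For $\ell\ge1$, let
$$\Psi_\ell(\theta)=\ell\,d^{1/\ell}\|\theta\|_p^2,\qquad p=\frac{2\ell}{2\ell-1}.$$

### 2.2 PROBLEM SETUP

**Pruned network selection.** The learner knows feature maps $\phi_1,\dots,\phi_M:\mathcal X\to\mathbb R^d$, padded with zeros if their dimensions differ. It observes i.i.d. pairs $(x_i,y_i)$ from an unknown law $P$. The risk of model $m$ with head $\theta$ is $\mu(m,\theta)=P(y-\phi_m^\top\theta)^2$. Let $\theta_m^*$ be a minimizer over $\mathbb R^d$, and put
$$\mu_m^*=\mu(m,\theta_m^*),\qquad \xi_m=y-\phi_m^\top\theta_m^*,\qquad m^*\in\arg\min_m\mu_m^*.$$
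No model is assumed to be well specified.

**Definition 1** (Inter-model excess risk; Anonymous). $\mathcal E(m,\theta)=\mu(m,\theta)-\mu^*_{m^*}$.

An algorithm is $(\epsilon,\delta)$-PAC on a class of instances if, on each of them, its output $(\hat m,\hat\theta)\in[M]\times\mathbb R^d$ satisfies $\mathbb P(\mathcal E(\hat m,\hat\theta)>\epsilon)\le\delta$.

## 3 MAIN RESULTS

### 3.1 ALGORITHM

Algorithm 1 is written in the normalized units of Section 3.2.

---

**Algorithm 1** Selection with clipped refitting

1. **Inputs:** feature maps, sparsity $s$, accuracy $\epsilon$, and two independent samples of size $n$. Set $b=2\sqrt\Lambda$.
2. *Selection step.* On the first sample, compute
$$(\hat m,\tilde\theta)\in\arg\min\big\{P_n(y-\phi_m^\top\theta)^2:\ m\in[M],\ \|\theta\|_0\le s,\ \|\theta\|_2\le1\big\}.$$
3. *Refitting step.* On the second sample, for $t=1,\dots,n$ and $z_t=\phi_{\hat m}(x_t)$, set
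$$\tilde y_t=y_t-[y_t-z_t^\top\tilde\theta]_b,\qquad \theta_t=\arg\min_{\|\theta\|_1\le\sqrt s}\Big\{\tfrac18\sum_{i<t}g_i^\top\theta+\Psi_L(\theta)\Big\},\qquad g_t=(z_t^\top\theta_t-\tilde y_t)z_t.$$
4. **Return** $\hat m$ and $\hat\theta=\frac1n\sum_t\theta_t$.

---

**Selection Step.** This step finds a good network, but its head is accurate only in a truncated norm. For example, let $d=s$, let the feature vector be a uniformly random row of a Hadamard matrix, and let $y=0$. With $\frac12s\log s$ samples, some row is unseen with probability tending to one. The unit vector along that row has empirical risk zero and true risk one.

**Refitting Step.** The label $\tilde y_t$ is the point of $[y_t-b,y_t+b]$ nearest to the first-stage prediction. Where that prediction is good, it replaces the noisy label. Where it is far off, the observed label limits the error. The new problem is nearly noiseless, and one online pass solves it at the fast rate.

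### 3.2 SAMPLE COMPLEXITY

**Assumption 1** (Boundedness and sparsity). *For every $m$, $\|\phi_m(x)\|_\infty\le\phi_{\max}$ and $|y|\le y_{\max}$. The minimizer $\theta_m^*$ can be chosen with $\|\theta_m^*\|_2\le R$ and $\|\theta_m^*\|_0\le s$, where $1\le s\le d$.*

**Assumption 2** (Sub-Gaussian residuals). *For every $m$ and $t\in\mathbb R$, $Pe^{t\xi_m}\le e^{t^2\sigma^2/2}$.*

**Discussion of Assumptions.** These are the hypotheses of Theorem 1 of Anonymous with the compatibility inequality deleted. The proof in that paper uses $R$ as a bound on $\|\theta_m^*\|_1$. We need only the weaker Euclidean bound that it states, and we use none of its lemmas.

Put $r=\max\{y_{\max},\phi_{\max}R,\sigma\}$. *Normalized units* are obtained by dividing features by $\phi_{\max}$, labels by $r$, and $\epsilon$ by $r^2$. All four scale parameters are then at most one.

**Theorem 1** (Upper bound). *Suppose Assumptions 1 and 2 hold, $0<\epsilon\le r^2$ and $0<\delta\le1/2$. Let $\Lambda=\min\{s,\log(er^2/\epsilon)\}$ and*
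$$N^\star=\frac{\sigma^4}{\epsilon^2}\log\frac M\delta+\frac{r^2}{\epsilon}\left(\sqrt{s(\Lambda+\log s)}\,\log M+\Lambda s\log\frac{ed}{s}+s\log\frac1\delta\right).$$
*If $n\ge N^\star$, Algorithm 1 satisfies $\mathcal E(\hat m,\hat\theta)\le C\epsilon$ with probability at least $1-\delta$. Run with accuracy $\epsilon/C$, it is therefore $(\epsilon,\delta)$-PAC with $O(N^\star)$ samples.*

**Theorem 2** (Lower bound). *Let $r_0=\min\{y_{\max},\phi_{\max}R,\sigma\}$, $M\ge2$, $2\le s\le d$, $\delta\le1/8$ and $\epsilon\le cr_0^2$. Let $N_0^\star$ be $N^\star$ with both $r$ and $\sigma$ replaced by $r_0$. Every algorithm that is $(\epsilon,\delta)$-PAC under Assumptions 1 and 2 needs $N\ge cN_0^\star$ samples.*

**Discussion of Theorems 1 and 2.** The bounds match up to a factor that depends only on $r/r_0$. The lower bound allows randomized algorithms and arbitrary output heads.

The first term is the cost of comparing optimal risks. It involves neither $d$ nor $s$, and its coefficient is $\sigma^4$, where the theorem of Anonymous has $(y_{\max}+\phi_{\max}R)^4$. The second term is the cost of rejecting networks that look good until a rare input is seen. It matters for exponentially large pools. The third is the cost of fitting one head. Its factor $\Lambda$ is necessary because large residuals can coincide with the informative inputs. The fourth is the cost of confidence in that head. Thus $\log M$ and $\log(1/\delta)$ have different prices, roughly $\sqrt s$ and $s$. Requiring all $M$ fitted heads to be accurate through a union bound would not give the optimal rate.

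The selection step takes time exponential in $s$. Also, when $\kappa<\Lambda s$, its third term can exceed (1). The next result covers both points. Let $S$ be the support of $\theta^*_{m^*}$. In normalized units, call $\kappa\in[s,\infty)$ *admissible* if
$$\|v_S\|_1^2\le\kappa\,P(\phi_{m^*}^\top v)^2\quad\text{whenever}\quad\|v_{S^c}\|_1\le3\|v_S\|_1.$$
The value $\kappa=\infty$ is always admissible, and so is the value in (1).

**Proposition 3** (Polynomial time). *In the setting of Theorem 1, in normalized units and given an admissible $\kappa$, a polynomial-time algorithm is $(\epsilon,\delta)$-PAC with sample size*
$$O\left(\Big(\frac{\sigma^4}{\epsilon^2}+\frac s\epsilon\Big)\log\frac M\delta+\min\Big\{\kappa,\frac s\epsilon\Big\}\frac{\log(ed/\delta)}{\epsilon}\right).$$

## 4 CONCLUSION

For squared loss and fixed scale parameters, we determined the sample complexity of pruning model selection without any covariance condition. We did not determine the sharp dependence on $r/r_0$, the minimax rate at a prescribed compatibility constant, or the rate for classification. The refitted head has $\ell_1$ norm at most $\sqrt s$, but need not be $s$-sparse.

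## A RELATED WORK

**Model selection.** The rate $\epsilon^{-2}\log M$ for choosing one of $M$ fixed bounded predictors is classical (Juditsky et al., 2008), and the first term of Theorem 2 is an instance of it. Apart from Anonymous, the closest setting is that of El Hanchi et al. (2024), who study least squares over a union of linear classes. Their bounds are instance-dependent and involve risk gaps and moments of whitened features. Assumptions 1 and 2 do not control these quantities.

**Sparse regression.** Oracle inequalities without covariance conditions are known for exponential weights (Dalalyan and Tsybakov, 2008; Alquier and Lounici, 2011). In random design, analyses of this kind pay for the squared sup norm of the predictors. That quantity is $s$ here, which leads to an estimation cost quadratic in $s$. Another route is to compare empirical and population norms uniformly. Theorem 1.1 of Brugiapaglia et al. (2021), applied to errors divided by $\sqrt\epsilon$ in all $M$ models, requires order
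$$\frac s\epsilon\Big(\log(ed)\log^2(s/\epsilon)+\log(M/\delta)\Big)$$
samples. Theorem 1 improves both terms by avoiding that comparison.

**Sources of the techniques.** Rare inputs of high leverage drive the lower bounds of Shamir (2015) and of Vaškevičius and Zhivotovskiy (2023). The latter also exhibit the coupon-collector failure of least squares used in Section 3.1. Lemma 3 applies Maurey's sampling argument scale by scale, in the manner of Haviv and Regev (2016). Lemma 4 uses PAC-Bayesian smoothing (Audibert and Catoni, 2011; Oliveira, 2016; Mourtada, 2022) with a distribution-dependent prior (Catoni, 2007). Clipping residuals goes back to Huber (1981). The online pass is the $p$-norm algorithm with its low-noise analysis (Gentile, 2003; Srebro et al., 2010). The restarts in Proposition 3 follow Agarwal et al. (2012) and Ilandarideva et al. (2023).

## B SAMPLE COMPLEXITY OF ALGORITHM 1

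### B.1 PRELIMINARY

We work in normalized units. Let $u=\log(9M/\delta)$ and $u_0=\log(9/\delta)$. Since $\Lambda\le\sqrt{s(\Lambda+\log s)}\le\sqrt2\,s$, the condition $n\ge N^\star$ gives
$$\sigma^4u\le Cn\epsilon^2,\qquad \Lambda(sL+u)+\sqrt{s(\Lambda+\log s)}\,u+su_0\le Cn\epsilon.\tag{2}$$
Note also that $1\le\Lambda\le1/\epsilon$.

For a fixed model we drop the index $m$ and set
$$\mathcal H=\{\phi^\top(\theta-\theta^*):\|\theta\|_0\le s,\ \|\theta\|_2\le1\}.$$
Both $|\xi|$ and every $|h|$ with $h\in\mathcal H$ are at most $2\sqrt s$. For any $\theta\in\mathbb R^d$ and $h=\phi^\top(\theta-\theta^*)$, the normal equations give
$$P\xi h=0,\qquad \mu(m,\theta)-\mu_m^*=Ph^2.\tag{3}$$

Split $\xi=\bar\xi+\xi'$ with $\bar\xi=[\xi]_b$. If $\Lambda=s$, then $\xi'=0$. Otherwise $2e^{-b^2/2}\le\epsilon^2$. In both cases the sub-Gaussian tail bound yields
$$P(|\xi'|>t)\le\epsilon^2e^{-t^2/2}\qquad(t\ge0).\tag{4}$$

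We use two standard facts. First, let $Z_t\in[0,a]$ be adapted, with conditional means $\bar Z_t$. Each of
$$\sum Z_t\le2\sum\bar Z_t+2av,\qquad \sum\bar Z_t\le2\sum Z_t+2av\tag{5}$$
fails with probability at most $e^{-v}$. This follows from Markov's inequality and the bounds $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$.

Second, let $\mathcal K$ be compact and convex, and let $\Psi\ge0$ be 1-strongly convex for $\|\cdot\|_1$. The iterates $\theta_t=\arg\min_{\mathcal K}\{\eta\sum_{i<t}g_i^\top\theta+\Psi(\theta)\}$ satisfy, for any vectors $g_t$ and any $\theta^*\in\mathcal K$,
$$\sum_tg_t^\top(\theta_t-\theta^*)\le\Psi(\theta^*)/\eta+\eta\sum_t\|g_t\|_\infty^2\tag{6}$$
(Shalev-Shwartz, 2012, Chapter 2). The function $\Psi_\ell$ qualifies, because $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex for $\|\cdot\|_p$ and $\|\theta\|_1^2\le d^{1/\ell}\|\theta\|_p^2$.

The theorem rests on two key lemmas. Let $\tilde h=\phi_{\hat m}^\top(\tilde\theta-\theta^*_{\hat m})$.

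**Lemma 1** (Selection). *With probability at least $1-7\delta/9$,*
$$\mu^*_{\hat m}-\mu^*_{m^*}+P[\tilde h]_{2b}^2\le C\epsilon.$$

**Lemma 2** (Refitting). *Conditionally on the first sample, with probability at least $1-2\delta/9$,*
$$\mu(\hat m,\hat\theta)-\mu^*_{\hat m}\le CP[\tilde h]_{2b}^2+C\epsilon.$$

Sections B.2 and B.3 prove these lemmas, Section B.4 combines them, and Section B.5 proves the technical lemmas.

### B.2 PROOF OF LEMMA 1

Fix a model. Let $K\ge2$ be an absolute constant to be chosen below. Constants written $C$ do not depend on $K$, while $C_K$ may. Define
$$B=Kb,\qquad H_j=2^jB,\qquad \rho(t)=\min\{t^2,B|t|\},\qquad T(h)=\sum_{j\ge0}\sqrt{\Lambda+j}\;H_j\,P(|h|>H_j).$$

**Lemma 3** (Large values). *With probability at least $1-e^{-u}$, every $h\in\mathcal H$ satisfies $T(h)\le\frac CKP_nh^2+C_K\epsilon$.*

**Lemma 4** (Moderate values). *With probability at least $1-3e^{-u}$, every $h\in\mathcal H$ satisfies*
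$$P[h]_B^2\le8P_nh^2+\tfrac12P\rho(h)+C_K\epsilon,\tag{7}$$
$$(P_n-P)\bar\xi h\le\tfrac CK\big(P_nh^2+P\rho(h)\big)+C_K\epsilon.\tag{8}$$

Work on the events of these two lemmas.

**Step 1: Bounding the truncated norm.** Pointwise,
$$|h|\,\mathbb 1\{|h|>B\}\le2\sum_jH_j\mathbb 1\{|h|>H_j\}.\tag{9}$$
Since $B=2K\sqrt\Lambda$, this gives $P\rho(h)\le P[h]_B^2+4KT(h)$. By Lemma 3 and (7),
$$P[h]_B^2\le P\rho(h)\le CP_nh^2+C_K\epsilon.\tag{10}$$

**Step 2: Bounding the correlation with the residual.** By (3),
$$P_n\xi h=(P_n-P)\bar\xi h+P_n\xi'h-P\xi'h.$$
Integrating (4) gives $Pe^{\xi'^2/4}\le1+\epsilon^2$. Hence $P_n\xi'^2\le4\epsilon^2+4u/n$ with probability at least $1-e^{-u}$, and then
$$P_n\xi'h\le\tfrac18P_nh^2+2P_n\xi'^2\le\tfrac18P_nh^2+C\epsilon.$$

For the last term, write $|\xi'|\le2\sqrt j+(|\xi'|-2\sqrt j)_+$ at scale $j$. The second summand has mean at most $2\epsilon^2e^{-2j}$ by (4). Therefore (9) gives
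$$P|\xi'h|\le BP|\xi'|+2\sum_jH_j\Big(2\sqrt j\,P(|h|>H_j)+2\epsilon^2e^{-2j}\Big)\le4T(h)+C_K\epsilon.$$
Combining these estimates with (8), (10) and Lemma 3, we get
$$P_n\xi h\le\big(\tfrac18+\tfrac CK\big)P_nh^2+C_K\epsilon.$$
Fix $K$ so that the coefficient is at most $1/4$. By (10) and $B\ge2b$,
$$P_n(\xi-h)^2-P_n\xi^2\ge\tfrac12P_nh^2-C\epsilon\ge cP[h]_{2b}^2-C\epsilon.\tag{11}$$

**Step 3: Comparing models.** The variable $\xi^2$ is sub-exponential with parameter $C\sigma^2$. Bernstein's inequality and (2) give
$$|P_n\xi^2-\mu_m^*|\le C\sigma^2\big(\sqrt{u/n}+u/n\big)\le C\epsilon$$
with probability at least $1-2e^{-u}$. All of the events above hold for every model with probability at least $1-7Me^{-u}=1-7\delta/9$. The selection rule ensures $P_n(\xi_{\hat m}-\tilde h)^2\le P_n\xi_{m^*}^2$. Applying (11) to model $\hat m$ completes the proof. ∎

### B.3 PROOF OF LEMMA 2

Condition on the first sample and drop the index $\hat m$. The residual of a modified label is
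$$\zeta=\tilde y-\phi^\top\theta^*=\xi-[\xi-\tilde h]_b=\xi'+\big([\xi]_b-[\xi-\tilde h]_b\big).$$
The last bracket is at most $\min\{|\tilde h|,2b\}$ in absolute value. Hence, using (4),
$$|\zeta|\le4\sqrt s,\qquad P\zeta^2\le4\epsilon^2+2P[\tilde h]_{2b}^2.\tag{12}$$

Sparsity gives $\|\theta^*\|_1\le\sqrt s$ and $\|\theta^*\|_p^2\le s^{1-1/L}$. Thus $\Psi_L(\theta^*)\le Ls(d/s)^{1/L}\le esL$.

Let $h_t=\phi^\top(\theta_t-\theta^*)$ and $a_t=h_t(x_t)$, so that $g_t=(a_t-\zeta_t)z_t$. Inequality (6) with $\eta=1/8$ gives
$$\sum(a_t^2-\zeta_ta_t)\le8esL+\tfrac14\sum(a_t^2+\zeta_t^2).$$
Since $\zeta_ta_t\le a_t^2/4+\zeta_t^2$, we obtain $\sum a_t^2\le16esL+\frac52\sum\zeta_t^2$.

Apply (5) with $v=u_0$ to $a_t^2\le4s$ and to $\zeta_t^2\le16s$. With probability at least $1-2\delta/9$,
$$\frac1n\sum Ph_t^2\le CP\zeta^2+\frac{Cs(L+u_0)}n.$$
By (3) and convexity, the left side is at least $\mu(\hat m,\hat\theta)-\mu_{\hat m}^*$. Now use (12) and (2). ∎

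### B.4 MAIN PROOF OF THEOREM 1

With probability at least $1-\delta$, Lemmas 1 and 2 both apply. Then
$$\mathcal E(\hat m,\hat\theta)=\big(\mu(\hat m,\hat\theta)-\mu^*_{\hat m}\big)+\big(\mu^*_{\hat m}-\mu^*_{m^*}\big)\le C\epsilon.$$
Replacing $\epsilon$ by $\epsilon/C$ changes $N^\star$ by at most an absolute factor. ∎

### B.5 PROOFS FOR TECHNICAL LEMMAS

#### B.5.1 PROOF OF LEMMA 3

If $B\ge2\sqrt s$, then $T(h)=0$. Otherwise $\Lambda=\log(e/\epsilon)$. Let $J$ be the largest index with $H_J<2\sqrt s$. Only $j\le J$ contribute to $T$, and $4^J\le s$. For these $j$, put
$$q_j=\epsilon^24^{-j},\qquad k_j=\lceil64s(1+j)4^{-j}\rceil,\qquad u_j=u+1+J-j.$$

Let $\mathcal G_j$ consist of all averages of $k_j$ functions, each equal to zero or to $\pm2\sqrt s$ times a coordinate of $\phi$. Since $s4^{-j}\le k_j\le65s(1+j)4^{-j}$,
$$\log|\mathcal G_j|\le\log\binom{2d+k_j}{k_j}\le k_j\log\big(e(1+2d/k_j)\big)\le CsL(1+j)^24^{-j}.$$
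By (5) and a union bound, with probability at least $1-e^{-u}$, all $j\le J$ and $g\in\mathcal G_j$ satisfy
$$P(|g|>\tfrac34H_j)\le2P_n(|g|>\tfrac34H_j)+\frac{2(\log|\mathcal G_j|+u_j)}n.\tag{13}$$

Fix such a sample and $h\in\mathcal H$. The coefficient vector of $h$ has $\ell_1$ norm at most $2\sqrt s$, so $h$ is a convex combination of the $2d+1$ functions above. Average $k_j$ independent draws from this combination to obtain a random $g\in\mathcal G_j$. At each $x$, Hoeffding's inequality gives
$$\mathbb P_g\big(|g(x)-h(x)|>H_j/4\big)\le2e^{-k_jH_j^2/(128s)}\le2e^{-2\Lambda(1+j)}\le q_j.$$
Some $g\in\mathcal G_j$ therefore has $(P+P_n)(|g-h|>H_j/4)\le2q_j$. Using this $g$ in (13),
$$P(|h|>H_j)\le2P_n(|h|>H_j/2)+6q_j+\frac{2\log|\mathcal G_j|}n+\frac{2u_j}n.$$

Multiply by $\sqrt{\Lambda+j}\,H_j$ and sum over $j\le J$. The four resulting sums are bounded as follows.

1. We have $\sqrt{\Lambda+j}\,H_j\le H_j^2/(2K)$ and $\sum_jH_j^2\mathbb 1\{H_j<2|h|\}\le\frac{16}3h^2$. The first sum is at most $\frac CKP_nh^2$.
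2. The second is at most $C_K\Lambda\epsilon^2\le C_K\epsilon$.
3. The third is at most $C_K\frac{\Lambda sL}n\sum_j(1+j)^{5/2}2^{-j}$.
4. The fourth is at most $\frac Cn\sqrt{\Lambda+J}\,H_Ju\le\frac Cn\sqrt{s(\Lambda+\log s)}\,u$.

The last two are at most $C_K\epsilon$ by (2). ∎

#### B.5.2 PROOF OF LEMMA 4

Every $h\in\mathcal H$ has coefficients supported in one of at most $\binom ds\le e^{sL}$ sets $S$ with $|S|\le2s$. Fix such a set and let $D=sL+u$. We use three events, each failing with probability at most $e^{-D}$. A union bound over $S$ then proves the lemma.

**The prior.** Let $\beta=n/(32B^2)$. On $\mathbb R^S$, define
$$V(w)=\beta P\rho(\phi^\top w)+\|w\|_2^2,\qquad \pi(dw)\propto e^{-V(w)}dw.$$
Draw $W\sim\pi$ and put $U=\phi^\top W$. The law of $W$ is symmetric. Since $V(w/2)\le V(w)/2$, a change of variables gives $\mathbb E_We^{V(W)/2}\le2^{|S|}$. By Jensen's inequality, $\mathbb E_WV(W)\le3s$.

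The function $\sqrt\rho$ is subadditive, so $V(v+w)\le2V(v)+2V(w)$. For $h=\phi^\top v\in\mathcal H$ with $v\in\mathbb R^S$, let $\pi_h$ be the law of $v+W$. As $\|v\|_2\le2$,
$$\mathrm{KL}(\pi_h\|\pi)=\mathbb E_W[V(v+W)-V(W)]\le2\beta P\rho(h)+11s.$$
By (2), the quantity $\Delta(h)=B^2(\mathrm{KL}(\pi_h\|\pi)+D)/n$ satisfies
$$\Delta(h)\le\tfrac1{16}P\rho(h)+C_K\epsilon.\tag{14}$$

Let $\omega(x)=\mathbb E_W[U(x)]_B^2\in[0,B^2]$. We have $P\omega\le3s/\beta$. By (5), on the first event,
$$P\omega+P_n\omega\le C_K\epsilon.\tag{15}$$

**Change of measure.** Let $Z_w(x,y)$ be any jointly measurable family with $|Z_w|\le1$. The inequality $e^z\le1+z+z^2$ on $[-1,1]$ shows that $\exp\{n(P_n-P)Z_w-nPZ_w^2\}$ has mean at most one. Integrate over $\pi$, and apply Markov's inequality and the Donsker–Varadhan formula. With probability at least $1-e^{-D}$, simultaneously for all $h$,
$$\mathbb E_{w\sim\pi_h}(P_n-P)Z_w\le\mathbb E_{w\sim\pi_h}PZ_w^2+\Delta(h)/B^2.\tag{16}$$

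**Proof of (7).** Take $Z_w=-[\phi^\top w]_B^2/(2B^2)$. Since $Z_w^2\le|Z_w|/2$, (16) rearranges to
$$\mathbb E_WP[h+U]_B^2\le2\,\mathbb E_WP_n[h+U]_B^2+4\Delta(h).$$
Use $[a+a']_B^2\le2[a]_B^2+2[a']_B^2$ on both sides to get
$$P[h]_B^2\le8P_nh^2+8P_n\omega+2P\omega+8\Delta(h).$$
With (14) and (15), this is (7).

**Proof of (8).** Take $Z_w=\bar\xi\,[\phi^\top w]_B/(bB)$ and let $h^\circ=\mathbb E_W[h+U]_B$. Then (16) gives
$$(P_n-P)\bar\xi h^\circ\le\tfrac1K\big(2P[h]_B^2+2P\omega+\Delta(h)\big)\le\tfrac CKP\rho(h)+C_K\epsilon.\tag{17}$$

It remains to replace $h^\circ$ by $h$. By symmetry, $h^\circ$ is the mean of $\frac12([U+h]_B-[U-h]_B)$. This variable lies between $0$ and $h$, and it equals $h$ when $|h|+|U|\le B$. Thus
$$|h-h^\circ|\le|h|\,\mathbb P_W(|h|+|U|>B).$$
If $|h|>B/2$, then $B|h-h^\circ|\le B|h|\le2\rho(h)$. Otherwise $B|h-h^\circ|\le\frac{B^2}2\mathbb P_W(|U|>B/2)\le2\omega$. Hence, pointwise,
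$$|\bar\xi(h-h^\circ)|\le\tfrac2K(\rho(h)+\omega).$$
Integrate under $P$ and $P_n$, and combine with (15) and (17). ∎

## C SAMPLE COMPLEXITY LOWER BOUND FOR ALL ALGORITHMS

### C.1 PRELIMINARY

By rescaling, it suffices to treat $\phi_{\max}=R=y_{\max}=\sigma=1$, with $\epsilon$ below a small absolute constant. Take $\mathcal X=([-1,1]^d)^M$ and let the feature maps be its $M$ projections. An instance is then a joint law of the features and the label. Coordinates that we do not specify are zero.

**Residuals.** It suffices to check $Pe^{\xi_m^2}\le2$. Indeed, multiply all features and the label by one independent random sign. This preserves every risk and gives the learner no new information. The residual becomes symmetric with $P\xi_m^{2j}\le j!$. Since $(2j)!\ge2^j(j!)^2$, the exponential series gives $Pe^{t\xi_m}\le e^{t^2/2}$.

**Blocks.** Let $k=\lfloor s/2\rfloor$ and $G=\sqrt k/2$, so that $G\ge1/2$ and $G^2\ge s/12$. A *block carrying* a variable $z$ with $|z|\le G$ consists of $k$ coordinates equal to $z/G$. The predictor $z$ is then represented by a $k$-sparse head of squared norm $1/4$.

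**The anchor.** Two constructions need residuals larger than the labels. In both, every model has a block carrying a variable $w$. There are two disjoint events, with parameters $b\le G$, $q$ and $\tau$ specified later.

- On the *rare event* $A$, of probability $q$, we have $w=b$ and $y=0$.
- On the *anchor event*, of probability $1/4$, we have $w=1/2$ and $y=1/2+8\tau$, and all other features vanish.

Elsewhere $w=0$. If a predictor has coefficient one on $w$, its residual $\xi$ equals $8\tau$ on the anchor event. Its normal equation for $w$ is therefore
$$P\xi w=\tau+b\,P[\xi\mathbb 1_A]=0.\tag{18}$$

**Information.** For an index $I$ and any law $P_0$, the mutual information between $I$ and $N$ samples from $P_I$ is at most $N\max_i\mathrm{KL}(P_i\|P_0)$. If $I$ is uniform on $a$ values and can be guessed with error probability $e$, Fano's inequality bounds this information from below by
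$$f_a(e)=\log a-\mathrm H(e)-e\log(a-1),$$
where $\mathrm H$ is binary entropy. The function $f_a$ is convex, and it decreases on $[0,1-1/a]$.

Fix an $(\epsilon,\delta)$-PAC algorithm that uses $N$ samples.

**Lemma 5.** $N\ge c\,\epsilon^{-2}\log(M/\delta)$ *and* $N\ge c\,\epsilon^{-1}s\log(1/\delta)$.

**Lemma 6.** $N\ge c\,\epsilon^{-1}\sqrt{s(\Lambda+\log s)}\,\log M$.

**Lemma 7.** $N\ge c\,\epsilon^{-1}\Lambda sL$.

### C.2 PROOF OF LEMMA 5

**First bound.** Let $y=1/2$. Under $P_i$, give model $m$ one feature $z_m\in\{\pm1\}$, independently across models, with mean $a_m=\frac12+8\epsilon\mathbb 1\{m=i\}$. Its optimal coefficient is $a_m/2$ and its optimal risk is $(1-a_m^2)/4$. Also $|\xi_m|\le0.8$, so $Pe^{\xi_m^2}\le2$. Model $i$ is best by at least $2\epsilon$, and $\mathrm{KL}(P_i\|P_j)\le C\epsilon^2$.

Some $j\ne1$ is selected with probability at most $\delta/(M-1)$ under $P_1$. Under $P_j$ it is selected with probability at least $1-\delta$. Data processing gives
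$$CN\epsilon^2\ge(1-\delta)\log\frac{M-1}\delta-\log2\ge\frac13\log\frac M\delta.$$

**Second bound.** Let all models be identical, with blocks carrying $z_1$ and $z_2$. Put $q=16\epsilon/G^2\le1/2$. With probability $1-q$, let $z_1=z_2=y=1/2$. Otherwise, under $P_i$ for $i\in\{1,2\}$, let $z_i=y=0$ and $z_{3-i}=G$.

Then $y=z_i$ exactly, and the predictor $t_1z_1+t_2z_2$ has excess risk
$$\tfrac14(1-q)(1-t_1-t_2)^2+16\epsilon t_{3-i}^2.$$
Success under both laws would force $|t_1|,|t_2|\le1/4$. The first term would then be at least $1/32>\epsilon$, a contradiction. The two sample laws agree on the event that every observation is of the first kind. Hence $2\delta\ge(1-q)^N\ge e^{-2qN}$, which gives the claim. ∎

### C.3 PROOF OF LEMMA 6

Use the anchor with
$$b^2=\frac{\Lambda+\log s}{24},\qquad q=\frac{4\epsilon}{bG},\qquad\tau=qb^2.$$
Then $1/5\le b\le G$ and $\tau\le4\epsilon$. Model $m$ has a second block carrying $z_m$. The law $P_i$ is as follows.

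- On a third event, of probability $1/2$, we have $y=z_m=2\sqrt\epsilon$ for all $m$.
- On the rare event, $z_i=0$, and the other $z_m$ are independent and uniform on $\{0,G\}$.
- Outside the three events, all features and the label are zero.

For $m\ne i$, the optimal predictor is $w$. Its residual is $-b$ on $A$, so (18) holds, and
$$P\xi_mz_m=2\epsilon-qbG/2=0.$$
For $m=i$, the optimal predictor is $w+z_i$. Its residual is again $-b$ on $A$, and it vanishes wherever $z_i\ne0$. All these heads are $s$-sparse with norm below one. Model $i$ is best by exactly $2\epsilon$.

Outside $A$, every residual is $O(\sqrt\epsilon)$. The event $A$ contributes
$$qe^{b^2}\le C\epsilon s^{-1/2}(es/\epsilon)^{1/24}$$
to $Pe^{\xi_m^2}$. Hence $Pe^{\xi_m^2}\le2$ for small $\epsilon$.

The algorithm must therefore identify $i$ with probability at least $7/8$. Let $P_0$ make every $z_m$ uniform on $\{0,G\}$ on $A$. Then $\mathrm{KL}(P_i\|P_0)=q\log2$, and
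$$Nq\log2\ge f_M(1/8)\ge\tfrac14\log M.$$
Thus $N\ge c\,bG\log(M)/\epsilon$. ∎

### C.4 PROOF OF LEMMA 7

Let all models be identical. Besides the anchor block, use $k$ groups of $g=\lfloor d/k\rfloor-1\ge1$ coordinates, denoted collectively by $z$. Instances are indexed by vectors $\nu\in\{0,\pm1\}^{kg}$ with exactly one nonzero entry per group. Put
$$b^2=\frac\Lambda{24},\quad q=3500\epsilon,\quad\alpha=\frac1{10b\sqrt k},\quad\gamma=\frac{b\alpha}{1+(k-1)\alpha^2},\quad\tau=qb(b-k\gamma\alpha).$$
Since $1/5\le b\le G$, we have
$$k\alpha^2\le\tfrac14,\qquad \tfrac1{160}\le k\gamma^2\le\tfrac1{100},\qquad 0\le k\gamma\alpha\le b.$$
On the rare event, $z$ has independent $\pm1$ coordinates with mean vector $\alpha\nu$. Outside the rare and anchor events, everything is zero.

**The optimal head.** Consider the predictor $w-\gamma\nu^\top z$. Its residual on $A$ is $\xi=\gamma\nu^\top z-b$, and
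$$\mathbb E[\xi z\mid A]=\gamma\big(1+(k-1)\alpha^2\big)\nu-b\alpha\nu=0.$$
The choice of $\tau$ gives (18). This predictor is therefore optimal. It is $s$-sparse, with squared norm at most $1/4+1/100$.

Given $A$, the variable $X=\gamma\nu^\top(z-\alpha\nu)$ is sub-Gaussian with variance proxy at most $1/100$, so $\mathbb E[e^{2X^2}\mid A]\le2$. Also $\xi^2\le2X^2+2b^2$. Thus $A$ contributes at most $2q(e/\epsilon)^{1/12}$ to $Pe^{\xi^2}$. Elsewhere $|\xi|\le8\tau\le C\epsilon\log(e/\epsilon)$. Hence $Pe^{\xi^2}\le2$ for small $\epsilon$.

**Decoding.** Let $-\hat v$ be the coefficients that the algorithm places on $z$. Since $w$ is constant on $A$, taking the conditional variance in (3) gives
$$\mathcal E\ge q(1-\alpha^2)\|\hat v-\gamma\nu\|_2^2\ge\tfrac34q\|\hat v-\gamma\nu\|_2^2.$$
In each group, round $\hat v$ to the nearest of the $2g$ vectors $\pm\gamma e_j$. Each wrongly decoded group contributes at least $\gamma^2/2$ to the squared distance. When $\mathcal E\le\epsilon$, the fraction of wrong groups is therefore at most $8\epsilon/(3qk\gamma^2)\le1/8$. Its expectation is at most $1/8+\delta\le1/4$.

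Draw $\nu$ uniformly, so that its groups are independent. By Fano's inequality in each group and convexity, the sample carries information at least
$$kf_{2g}(1/4)\ge\tfrac k6\log(2g)$$
about $\nu$.

Let $P_0$ give $z$ mean zero on $A$. Since $\tau$ does not depend on $\nu$, we have $\mathrm{KL}(P_\nu\|P_0)\le qk\alpha^2=q/(100b^2)$. Thus $N\ge c\,b^2k\log(2g)/\epsilon$. Finally, $2g\ge\max\{2,d/s\}$, so $\log(2g)\ge L/3$. ∎

### C.5 MAIN PROOF OF THEOREM 2

Lemmas 5–7 bound $N$ from below by a constant times each of the four terms of $N_0^\star$. The largest term is at least $N_0^\star/4$. ∎

## D PROOF OF PROPOSITION 3

We fit a head for every model on shared data and then select by validation. Only the fit for $m^*$ needs to succeed.

**One stage.** Drop the index $m^*$. Suppose $\|\theta^0-\theta^*\|_1\le G\le\sqrt s$, and let $\lambda\in[0,1]$ and $0<\tau\le\min\{1,G\}$. On $n$ fresh samples, run the iteration in (6) with $\ell=\log(ed)$, $\eta=c\tau\le1/6$, and
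$$\mathcal K=\{\|\theta\|_1\le\sqrt s,\ \|\theta-\theta^0\|_1\le G\},\qquad\Psi=\Psi_\ell(\cdot-\theta^0),$$
$$g_t=(\phi(x_t)^\top\theta_t-y_t)\phi(x_t)+\lambda\,\mathrm{sign}(\theta_t).$$
With $a_t=\phi(x_t)^\top(\theta_t-\theta^*)$, inequality (6) gives
$$\tfrac12\sum a_t^2+\lambda\sum(\|\theta_t\|_1-\|\theta^*\|_1)\le\frac{e\ell G^2}\eta+\sum\xi_ta_t+3\eta\sum(\xi_t^2+1).$$

The terms $\xi_ta_t$ are conditionally centered by (3), and they are bounded by $2G|\xi_t|$. For $v\ge1$, sub-Gaussian concentration gives $\sum\xi_ta_t\le CG\sqrt{nv}$ and $\sum\xi_t^2\le C(n+v)$, each with probability at least $1-e^{-v}$.

Let $\bar\theta$ be the average iterate and $\bar h=\phi^\top(\bar\theta-\theta^*)$. If $n\ge CG^2(\ell+v)/\tau^2$, then (5) and convexity give, with probability at least $1-3e^{-v}$,
$$\tfrac14P\bar h^2+\lambda(\|\bar\theta\|_1-\|\theta^*\|_1)\le\tau.\tag{19}$$
If $\kappa>s/\epsilon$, one stage with $\theta^0=0$, $G=\sqrt s$, $\lambda=0$ and $\tau=\epsilon$ suffices.

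**Restarts.** Otherwise take $\lambda=G/(36\kappa)$ and $\tau=\lambda G/6$. With $w=\bar\theta-\theta^*$, (19) implies
$$\tfrac14P\bar h^2+\lambda\|w\|_1\le2\lambda\|w_S\|_1+\tau.$$
If $\lambda\|w_S\|_1\le\tau$, the right side is at most $\lambda G/2$. If not, then $\|w_{S^c}\|_1\le2\|w_S\|_1$, and the right side is at most
$$3\lambda\sqrt{\kappa P\bar h^2}\le\tfrac18P\bar h^2+\lambda G/2.$$
In both cases $\|w\|_1\le G/2$ and $P\bar h^2\le G^2/(9\kappa)$.

Start from zero and run stages with $G_j^2=s4^{-j}$, centering each at the previous output. Stop after the first $J$ with $G_J^2\le\kappa\epsilon$. Use $v=\log(6/\delta)+1+J-j$ in stage $j$, which then costs $C\kappa^2(\ell+v)/G_j^2$ samples. The total is $O(\kappa\log(ed/\delta)/\epsilon)$, and the final head has excess risk $O(\epsilon)$ with probability at least $1-\delta/2$.

**Validation.** Let $\mathcal E_m$ be the inter-model excess risk of the fitted model $m$, and let $h_m$ be its deviation from $\phi_m^\top\theta_m^*$. Its loss $Z_m=(\xi_m-h_m)^2$ lies in $[0,4s]$. Since $|h_m|\le2\sqrt s$ and $Ph_m^2\le\mathcal E_m$,
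$$PZ_m^2\le C(\sigma^4+s\mathcal E_m).$$
On $\lceil(\sigma^4/\epsilon^2+s/\epsilon)\log(4M/\delta)\rceil$ fresh samples, Bernstein's inequality gives $|(P_n-P)Z_m|\le\mathcal E_m/2+C\epsilon$ for all $m$, with probability at least $1-\delta/2$. The model with the smallest validation loss therefore has inter-model excess risk at most $3\mathcal E_{m^*}+C\epsilon=O(\epsilon)$. Rescaling $\epsilon$ completes the proof. ∎
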